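# Dirichlet and Pitman–Yor Normal Mixtures Without a True Density: An Exact Consistency Condition and the Breakdown Point

Claude

*Autonomous unpublished manuscript*

The usual consistency theorems for Bayesian normal location mixtures assume that the observations have a density, which excludes ties, heaping and zero inflation. This article drops that assumption. A posterior is called consistent at a distribution if it converges weakly to that distribution and recovers the density of its absolutely continuous part. Let the prior of the common standard deviation $\sigma$ have $0$ in its support and finite negative moments, and put $r_n=E\sigma^{-n-1}/E\sigma^{-n}$. Let the prior guess on $\mathbb R^d$ have a bounded density that is locally bounded away from zero. We prove that the Dirichlet mixture is consistent at every distribution with finite variance if and only if $r_n^d\log n/n\to0$. For a Pitman–Yor mixture with positive discount the condition is $r_n^d/n\to0$. For distributions with bounded support, an analogous criterion holds for every mixing prior that satisfies two matching prior mass bounds. We also compute the breakdown point when a bounded density on a cube is contaminated within that cube and $-\log\Pr(\sigma\le s)\asymp s^{-a}$. It equals $\min(1,a/d)$ for the Dirichlet process. With positive discount it equals $1$ if $a\ge d$ and $0$ otherwise.

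KEY WORDS: Bayesian nonparametrics; Breakdown point; Density estimation; Lebesgue decomposition; Mixture of Dirichlet process; Normalized random measure; Pitman–Yor process; Strong consistency; Ties.

## 1. INTRODUCTION

The normal mixture with a random discrete mixing distribution (Lo 1984) is the standard Bayesian density estimator. Its frequentist justification starts from the Kullback–Leibler support condition of Schwartz (1965). Barron, Schervish, and Wasserman (1999) and Ghosal, Ghosh, and Ramamoorthi (1999) added conditions that give strong consistency. Lijoi, Prünster, and Walker (2005) passed from the Dirichlet process to an arbitrary mixing prior. Besides Kullback–Leibler support, they ask for a prior guess with finite mean and for a bound $\Pr(\sigma<1/k)\le e^{-\gamma k}$ on the standard deviation.

Later work includes Tokdar (2006) and Wu and Ghosal (2010). Most recently, Bariletto and Walker (2026) considered densities on the line that lie in the Kullback–Leibler support and have a logarithmic moment. They showed that the mixing prior can be left unrestricted if $\sigma^{-2}$ has a gamma prior. They also showed that no tail condition on $\sigma$ is needed if the mixing prior is conditionally conjugate.

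These results suggest that the choice of mixing prior is immaterial, and that the tail condition on $\sigma$ is a product of the proofs. Both impressions depend on the existence of a true density. Suppose instead that some observations are tied, or that one coordinate is sometimes exactly zero. A kernel estimator with a deterministic bandwidth still recovers the continuous part of the distribution (this follows from Devroye 1983). The likelihood, however, now rewards small $\sigma$ without bound, much as cross-validation does on discretized data (Silverman 1986). There is no Kullback–Leibler projection on the model, so the misspecification theory of Kleijn and van der Vaart (2006) does not apply.

In this article we determine exactly which bandwidth priors withstand this pressure. The criterion covers distributions with bounded support for a general class of mixing priors, and distributions with finite variance for Dirichlet and Pitman–Yor priors. It has the form of the condition of Lijoi et al. (2005) but is slightly stronger, and it depends on the mixing prior. The Dirichlet process needs a logarithmic factor more than the Pitman–Yor and normalized inverse Gaussian processes. For heavier bandwidth tails the comparison is reversed. Under bounded contamination, the Dirichlet mixture keeps a positive breakdown point, whereas any positive fraction of ties drives the Pitman–Yor mixture to a wrong weak limit.

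The sufficiency proof shows that the posterior nearly satisfies the gradient inequality that characterizes the nonparametric maximum likelihood estimator (Lindsay 1983). Using convexity of the model in this way goes back to Pfanzagl (1988); see Baraud and Birgé (2018) for its connection with robustness. The value of a posterior lower bound on $\sigma$ was stressed by Bariletto and Walker (2026). The bound used here holds for every data set.

Section 2 states the results and applies them to particular priors. Section 3 contains the proofs.

## 2. THE CONSISTENCY RESULTS

### 2.1 The Model and the Notion of Consistency

Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2I)$ density on $\mathbb R^d$. The model is

$$f_{\sigma,P}(x)=\int\phi_\sigma(x-\theta)\,P(d\theta),\qquad P\sim\Lambda,\quad\sigma\sim\mu,$$

with $P$ and $\sigma$ independent. Equivalently, latent variables $\theta_i$ are drawn independently from $P$, and the $i$th observation is $\mathrm N(\theta_i,\sigma^2I)$. We write $\Pi_n$ for the posterior given $n$ observations, and $f$ for $f_{\sigma,P}$. Throughout we assume that

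$$\mu(0,s]>0\ \text{ for all }s>0,\qquad M_n:=\int\sigma^{-n}\mu(d\sigma)<\infty\ \text{ for all }n\ge0.\tag{1}$$

The second requirement makes the posterior well defined for every sample, tied or not. By the Cauchy–Schwarz inequality, the sequence

$$r_n=M_{n+1}/M_n$$

is nondecreasing. It tends to infinity because $r_n\ge M_n^{1/n}$.

Let the observations be iid from a distribution $F_0$ with Lebesgue decomposition $F_0(dx)=f_0(x)dx+F_s(dx)$. The posterior is *consistent at* $F_0$ if, for every weak neighborhood $U$ of $F_0$ and every $\varepsilon>0$,

$$\Pi_n\Big\{f\,dx\in U,\ \int(f_0-f)_+<\varepsilon\Big\}\to1\quad\text{a.s.}$$

If $F_s=0$, this is ordinary strong consistency. In general, the total variation distance between $f\,dx$ and $F_0$ equals $F_s(\mathbb R^d)+\int(f_0-f)_+$. The second requirement therefore says that the posterior comes as close to $F_0$ as any density can.

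### 2.2 A Necessary and Sufficient Condition

The mixing prior enters through the price it puts on using $k$ atoms. A *cost function* is a function $H$ on $(0,\infty)$ such that $H(k)/k$ is nondecreasing and at least $1$, and $H(2k)/H(k)$ is bounded. Let $R_k(P)$ be the mass that remains after the $k$ largest atoms of $P$ are removed. Consider the following conditions.

(A) For every cube $D$ and $\eta\in(0,1)$ there is a constant $C$ such that, for every partition of $D$ into congruent cubes $A_1,\dots,A_k$ and every probability vector $q$,
$$\Lambda\{P(A_j)\ge(1-\eta)q_j\text{ for all }j\}\ge e^{-CH(k)}.$$

(B) For every $\delta>0$ there is $c>0$ such that $\Lambda\{R_k(P)>\delta\}\le e^{-cH(k)}$ for all large $k$.

**Theorem 1.** Let $\mu$ satisfy (1) and let $\Lambda$ satisfy (A).

(i) If
$$H(r_n^d)/n\to0,\tag{2}$$
then the posterior is consistent at every distribution with bounded support.

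(ii) Suppose that (B) holds with the same $H$ and that (2) fails. Let $F_0$ have bounded support and give positive mass to an affine hyperplane (a point, if $d=1$). Then for every Borel set $B$ with $\int_Bf_0>0$ there is $\varepsilon>0$ such that
$$\liminf_n\Pi_n\Big\{\int_B|f-f_0|\le\varepsilon\Big\}=0\quad\text{a.s.}$$
In particular, if $\int f_0>0$, the posterior is inconsistent at $F_0$.

Under (A) and (B), condition (2) is thus necessary and sufficient for consistency at all distributions with bounded support. No regularity of $\mu$ beyond (1) is needed. In (ii), the mass on the hyperplane may be arbitrarily small, and $B$ may lie far from it. The theorem does not assert that (2) is necessary for consistency at densities alone.

### 2.3 Illustrations

Call the prior guess $P_0=E[P]$ *regular* if it has a bounded density that is bounded away from zero on every cube. Normal and Cauchy guesses are regular. We write $\mathrm{PY}(\alpha,\beta)$ for the Pitman–Yor process with discount $0\le\alpha<1$ and strength $\beta>-\alpha$. The case $\alpha=0$ is the Dirichlet process.

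**Proposition 1.**

(i) The Dirichlet process with a regular guess satisfies (A) and (B) with $H(k)=k\log(e+k)$.

(ii) Pitman–Yor and normalized generalized gamma processes with index $0<\alpha<1$ and a regular guess satisfy (A) and (B) with $H(k)=k$. This includes the normalized inverse Gaussian process.

(iii) Condition (A) holds with $H(k)=k\log(e+k)$ for stick-breaking priors with iid beta proportions and a regular guess. It also holds with this $H$ for normalized random measures with independent increments, homogeneous or not, and for neutral to the right processes on $\mathbb R$. In these last two cases we assume that the driving measure has no drift or fixed atoms, and that its Poisson intensity dominates a positive multiple of Lebesgue measure on each bounded subset of $(0,\infty)\times\mathbb R^d$.

For the Dirichlet process, estimates of these two kinds appear in Ghosal, Ghosh, and van der Vaart (2000) and Shen, Tokdar, and Ghosal (2013). Within the Pitman–Yor family, the restriction to bounded support can be lifted.

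**Theorem 2.** Let $\mu$ satisfy (1), and let $\Lambda$ be $\mathrm{PY}(\alpha,\beta)$ with a regular guess. The posterior is consistent at every distribution with a finite second moment if and only if

$$\frac{r_n^d\log n}{n}\to0\quad(\alpha=0),\qquad\qquad\frac{r_n^d}{n}\to0\quad(\alpha>0).$$

To express this in terms of tails, suppose that $-\log\mu(0,s]\asymp s^{-a}\log^b(1/s)$ as $s\to0$, with $a>0$ and $b\ge0$. Summing over dyadic intervals gives $M_n^{1/n}\asymp(n/\log^bn)^{1/a}$. Because $M_n^{1/n}\le r_n\le(M_{2n}/M_n)^{1/n}$, the sequence $r_n$ has the same order. Hence the condition of Theorem 2 holds if $a>d$ and fails if $a<d$. If $a=d$, it holds exactly when $b>1$ for the Dirichlet process, and exactly when $b>0$ for positive discount.

On the line, an exponential prior on $1/\sigma$ is therefore insufficient, however large its rate $\gamma$. A gamma prior on $\sigma^{-2}$ has $a=2$. For $d=1$ it gives consistency at all distributions with bounded support, under every prior in Proposition 1. For $d\ge2$, Theorem 1(ii) applies to the priors in parts (i) and (ii) of the proposition.

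### 2.4 Contaminated Samples

We now ask how severe the failure is. Let $X_1,X_2,\dots$ be iid from a distribution $G_0$ with a bounded density $g_0$ that vanishes outside a cube $D$. The sample of size $n$ consists of $X_1,\dots,X_m$ and $n-m$ additional points of $D$, which may depend on the $X_i$ and on $n$. Here $m=m_n$ is deterministic and $m/n\to1-p$, with $0<p<1$. Let $\rho(f)=\int\sqrt{fg_0}$ be the Hellinger affinity between $f$ and $g_0$.

**Theorem 3.** Let $\Lambda$ be $\mathrm{PY}(\alpha,\beta)$ with a regular guess $P_0$, and let $-\log\mu(0,s]\asymp s^{-a}$ as $s\to0$, with $a>0$. Put

$$p^*=\min(1,a/d)\quad(\alpha=0),\qquad\qquad p^*=\mathbf 1\{a\ge d\}\quad(\alpha>0).$$

(i) If $p<p^*$, there is $c>0$ such that, almost surely, $\Pi_n\{\rho(f)\ge c\}\to1$ for every choice of the additional points. If $a>d$, this holds for every $c<\sqrt{1-p}$.

(ii) If $p>p^*$ and the additional points all equal a fixed $z\in D$, then almost surely, in posterior probability, $\rho(f)\to0$ and
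$$f\,dx\ \to\ p\,\delta_z+(1-p)\{(1-\alpha)G_0+\alpha P_0\}\quad\text{weakly}.$$

Thus $p^*$ is the breakdown point. The boundary case $p=p^*$ is not treated. The bound $\sqrt{1-p}$ in (i) is the affinity between $G_0$ and $p\delta_z+(1-p)G_0$.

By conditioning on which observations equal $z$, part (ii) also covers iid sampling from $p\delta_z+(1-p)G_0$. The term in braces is the wrong limit known for the unsmoothed Pitman–Yor posterior under continuous data (James 2008; De Blasi, Lijoi, and Prünster 2013). When $a<d$, a single atom brings this inconsistency back despite the normal kernel.

Theorems 2 and 3 give the following picture.

| | $a>d$ | $a=d$ | $a<d$ |
|---|---|---|---|
| Consistent at all laws with finite variance | yes | no | no |
| Breakdown point, $\alpha=0$ | $1$ | $1$ | $a/d$ |
| Breakdown point, $\alpha>0$ | $1$ | $1$ | $0$ |
| Gamma prior on $\sigma^{-2}$ | $d=1$ | $d=2$ | $d\ge3$ |

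## 3. THE PROOFS

### 3.1 Preliminary Results

Let $\mathcal M(\sigma)$ be the set of all densities $f_{\sigma,Q}$. It is convex, it grows as $\sigma$ decreases, and it contains every mixture of normal densities with covariance at least $\sigma^2I$. Moreover,

$$f_{s,Q}\le(\sigma/s)^df_{\sigma,Q}\qquad\text{for }s\le\sigma.\tag{3}$$

For data $x_1,\dots,x_n$ with empirical distribution $\mathbb F_n$, put $L_n(f)=\prod_if(x_i)$ and

$$L_n^*(\sigma)=\sup_{f\in\mathcal M(\sigma)}L_n(f),\quad Z_n(\sigma)=\int L_n(f_{\sigma,P})\,\Lambda(dP),\quad Z_n=\int Z_n(\sigma)\,\mu(d\sigma).$$

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or $\sigma$.

**Lemma 1.** Let $\underline\sigma_n=1/(2r_{(d+1)n})$. For every $\Lambda$ and every sample, $\Pi_n\{\sigma<\underline\sigma_n\}\le2^{-n}$.

*Proof.* Relative to the probability measure $\sigma^{-dn}\mu(d\sigma)/M_{dn}$, the posterior of $\sigma$ has density proportional to $\sigma^{dn}Z_n(\sigma)$. This function is nondecreasing by (3), so it is nonpositively correlated with $\sigma^{-n}$. The posterior mean of $\sigma^{-n}$ is therefore at most $M_{(d+1)n}/M_{dn}\le r_{(d+1)n}^n$. Now apply Markov's inequality. ∎

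**Lemma 2.** Assume (A), and fix a cube $D$ and $\eta>0$. For all $\sigma\le1$ and all probability measures $Q$ on $D$,

$$\Lambda\{f_{\sigma,P}\ge e^{-\eta}f_{\sigma,Q}\text{ on }\mathbb R^d\}\ge e^{-CH(\sigma^{-d})}.\tag{4}$$

Consequently, for data in $D$ and $\sigma\le1$,

$$L_n^*(\sigma)\le e^{\eta n+CH(\sigma^{-d})}Z_n(\sigma).\tag{5}$$

*Proof.* Fix $b\in(0,1)$. Enlarge $D$ by one unit on every side, and divide the enlarged cube into $k\le C\sigma^{-d}$ congruent cells $A_j$ of side at most $b^2\sigma$. Put $\psi_j(x)=\inf_{\theta\in A_j}\phi_\sigma(x-\theta)$. Let $q_j$ be the probability that $\theta+b\sigma\xi\in A_j$, where $\theta\sim Q$ and $\xi$ is independent and uniform on $\{-1,1\}^d$. We claim that

$$\sum_jq_j\psi_j\ge e^{-3bd}f_{\sigma,Q}.\tag{6}$$

Consider one coordinate, and let $u$ be that coordinate of $(x-\theta)/\sigma$. For $|v|\le b^2$,

$$e^{-(u-b\xi-v)^2/2}\ge e^{-u^2/2}\,e^{bu\xi-b^2|u|-2b^2}.$$

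The average of the last factor over $\xi=\pm1$ is $\cosh(bu)e^{-b^2|u|-2b^2}$. This is at least $e^{-3b}$, because $\log\cosh y\ge(|y|-1)_+$. Multiplying over coordinates and integrating in $\theta$ proves (6).

Since $f_{\sigma,P}\ge\sum_jP(A_j)\psi_j$, (4) follows from (A) when $b$ is small. Projecting an arbitrary $Q$ onto $D$ can only increase $f_{\sigma,Q}$ on $D$, and this gives (5). ∎

**Lemma 3.** Assume (A), and suppose that $|x|^2$ is uniformly integrable under $(\mathbb F_n)$. Then $L_n^*(s)\le e^{o(n)}Z_n$ for every fixed $s\le1$.

*Proof.* Choose $s'>0$ with $\mu[s',s]>0$. Fix $\eta\in(0,1)$ and a cube $D$ containing the origin. Let $g\in\mathcal M(s)$ and $\sigma\in[s',s]$. Write $g=f_{\sigma,Q}$, and let $Q'$ be the projection of $Q$ onto $D$. Apply (4) to $(1-\eta)Q'+\eta\delta_0$. With $\Lambda$-probability bounded below, uniformly in $g$ and $\sigma$,

$$f_{\sigma,P}\ge e^{-\eta}\{(1-\eta)\mathbf 1_Dg+\eta\phi_\sigma\}.$$

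Also $\log\{g/(\eta\phi_\sigma)\}\le C_\eta(1+|x|^2)$, where $C_\eta$ does not depend on $D$. Hence

$$Z_n\ge c\,e^{-\eta n}(1-\eta)^n\exp\Big\{-C_\eta\sum_{x_i\notin D}(1+|x_i|^2)\Big\}L_n^*(s).$$

Take logarithms, divide by $n$, and let $n\to\infty$, $D\uparrow\mathbb R^d$ and $\eta\to0$, in that order. ∎

The next lemma shows that a mixture with small $\sigma$ needs many more than $\sigma^{-d}$ atoms to be close to a fixed function.

**Lemma 4.** Let $\int_Bf_0=2\delta>0$. For every $J\ge1$ there is $\varepsilon>0$ such that $\sigma\le\varepsilon$ and $\int_B|f_{\sigma,P}-f_0|\le\varepsilon$ together imply $R_{\lceil J\sigma^{-d}\rceil}(P)>\delta$.

*Proof.* Otherwise there are densities $f_n=f_{\sigma_n,P_n}$ with $\sigma_n\to0$, $\int_B|f_n-f_0|\to0$ and $R_{k_n}(P_n)\le\delta$, where $k_n=\lceil J\sigma_n^{-d}\rceil$.

Choose $b>0$ so that every set of volume at most $2Jb^d$ has $f_0$-mass at most $\delta/2$. Let $\psi$ be the uniform density on the centered cube of side $b$. By Wiener's theorem, the translates of an integrable function whose Fourier transform never vanishes span a dense subspace of $L_1$. So there is a finite sum with

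$$\Big\|\psi-\sum_lc_l\phi_1(\cdot-y_l)\Big\|_1\le\delta/8,\qquad\text{and hence}\qquad\Big|\sum_lc_l-1\Big|\le\delta/8.$$

Let $g_n$ be the convolution of $P_n$ with $\sigma_n^{-d}\psi(\cdot/\sigma_n)$. Then $\|g_n-\sum_lc_lf_n(\cdot-\sigma_ny_l)\|_1\le\delta/8$. Put $B_n=\bigcap_l(B+\sigma_ny_l)$. By continuity of translation, $\int_{B_n}f_0\to2\delta$ and $\int_{B_n}|f_n(\cdot-\sigma_ny_l)-f_0|\to0$ for each $l$. Therefore

$$\limsup_n\int_{B_n}|g_n-f_0|\le\delta/4.$$

Let $E_n$ be the union of the cubes of side $b\sigma_n$ centered at the $k_n$ largest atoms of $P_n$. Its volume is eventually at most $2Jb^d$. On $B_n\setminus E_n$, the mass of $g_n$ is at most $\delta$, while that of $f_0$ is at least $3\delta/2-o(1)$. This contradicts the last display. ∎

### 3.2 Proof of Theorem 1(i)

By convexity of $\mathcal M(\sigma)$, (5) has the following consequence. For every cube $D$, every $t\in(0,1/2]$ and every $\eta>0$,

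$$\int\sup_{g\in\mathcal M(\sigma)}L_n\big((1-t)f_{\sigma,P}+t\mathbf 1_Dg\big)\,\Lambda(dP)\le e^{\eta n+CH(\sigma^{-d})}Z_n(\sigma)\qquad(\sigma\le1).\tag{7}$$

This is the only use of bounded support. The rest of the proof needs only a finite second moment.

*Step 1: The data.* By (2), $H(\underline\sigma_n^{-d})=o(n)$. We can therefore choose $h_n$ with $h_n/\underline\sigma_n\to0$ and $nh_n^d\to\infty$. Let $\hat f_n$ be the histogram of the sample on a grid of mesh $h_n$. Almost surely, $\mathbb F_n\to F_0$ weakly, $|x|^2$ is uniformly integrable under $(\mathbb F_n)$, and

$$\int(f_0-\hat f_n)_+\to0.\tag{8}$$

To see (8), discard the observations in a Lebesgue null set that carries $F_s$, keeping the normalization by $n$. This lowers the histogram, and its mean then tends to $f_0$ in $L_1$. On a fixed cube, its expected $L_1$ distance from its mean is $O((nh_n^d)^{-1/2})$. One observation changes that distance by at most $2/n$, so the bounded differences inequality gives almost sure convergence.

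Fix a data sequence with these three properties.

*Step 2: A gradient inequality.* For $\tau>0$ put $\sigma[\tau]=(\sigma^{-2}+\tau^{-2})^{-1/2}$, and define

$$T_n(\sigma,P)=\sup_{g\in\mathcal M(\sigma[\tau])}\frac{L_n((1-t)f+t\mathbf 1_Dg)}{L_n(f)}.$$

We claim that $\int_{\sigma\ge\underline\sigma_n}T_n\,d\Pi_n\le e^{o(n)}$. Given $\eta>0$, choose $s\le1$ such that $(\sigma/\sigma[\tau])^d\le e^\eta$ for $\sigma\le s$. By (3) and (7), the range $\underline\sigma_n\le\sigma\le s$ contributes at most $e^{2\eta n+o(n)}$. The range $\sigma>s$ contributes at most $L_n^*(s[\tau])/Z_n$, which is at most $e^{o(n)}$ by Lemma 3. This proves the claim. With Lemma 1, it gives $\Pi_n\{\sigma\ge\underline\sigma_n,\ T_n\le e^{\eta n}\}\to1$ for every $\eta>0$.

On this event, let $u=\mathbf 1_D\min(g/f,j)$, where $j\ge1$ and $g\in\mathcal M(\sigma[\tau])$. Apply $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, to $y=t(u-1)$. This gives

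$$\int u\,d\mathbb F_n\le1+tj^2+\eta/t.$$

Let $S_{n,j}$ be the set of pairs $(\sigma,P)$ such that $\sigma\ge\underline\sigma_n$ and

$$\int_{[-j,j]^d}\min(g/f,j)\,d\mathbb F_n\le1+1/j\qquad\text{for all }g\in\mathcal M(\sigma[1/j]).$$

Taking first $t$ and then $\eta$ small shows that $\Pi_n(S_{n,j})\to1$ for each $j$. Hence $\Pi_n(S_{n,j_n})\to1$ for some $j_n\to\infty$.

It now suffices to take an arbitrary sequence $(\sigma_n,P_n)\in S_{n,j_n}$, with densities $f_n$, and show that $f_n\,dx\to F_0$ weakly and $\int(f_0-f_n)_+\to0$. Because $(\mathbb F_n)$ is tight, such a sequence has the following property. If $\tau$ is fixed, $g_n\in\mathcal M(\sigma_n[\tau])$, and the functions $0\le u_n\le g_n/f_n$ are uniformly bounded, then

$$\limsup_n\int u_n\,d\mathbb F_n\le1.\tag{9}$$

*Step 3: Weak convergence.* Fix $y\in\mathbb R^d$ and let $G=\phi_1(\cdot-y)$. The density $g_n=f_nG/\int f_nG$ belongs to $\mathcal M(\sigma_n[1])$. Apply (9) to $u_n=G/(\delta+\int f_nG)$ and let $\delta\to0$. This yields

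$$\liminf_n\,(f_n*\phi_1)(y)\ge(F_0*\phi_1)(y)\qquad\text{for every }y.$$

The functions $f_n*\phi_1$ and $F_0*\phi_1$ are probability densities, so $f_n*\phi_1\to F_0*\phi_1$ in $L_1$. Dividing characteristic functions by that of $\phi_1$ gives $f_n\,dx\to F_0$ weakly.

*Step 4: The absolutely continuous part.* Let $g$ be a bounded density, let $\delta>0$, and put $u_n=(g*\phi_\tau)/(f_n+\delta)$. Let $\underline u_n$ equal, on each histogram cell, the infimum of $u_n$ over that cell. By scaling and convexity, every $f\in\mathcal M(\sigma)$ satisfies

$$\int\sup_{|y|_\infty\le h}|f(x+y)-f(x)|\,dx\le Ch/\sigma\qquad(h\le\sigma).$$

Hence $\int(u_n-\underline u_n)\,dx\le C(h_n/\tau+h_n/\sigma_n)\to0$. The $u_n$ are uniformly bounded, so also $\int(u_n-\underline u_n)f_0\to0$. By (8),

$$\int u_n\,d\mathbb F_n\ge\int\underline u_n\hat f_n\ge\int u_nf_0-o(1).$$

Now apply (9) and let $\tau\to0$. Since $\int f_0|g*\phi_\tau-g|\to0$, we obtain

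$$\limsup_n\int\frac{f_0\,g}{f_n+\delta}\le1.\tag{10}$$

Let $E$ be a compact set on which $f_0$ is bounded, with $F_s(E)=0<F_0(E)$. Then

$$\int_E\frac{(f_n+\delta-f_0)^2}{f_n+\delta}=\int_Ef_n+\delta|E|-2F_0(E)+\int_E\frac{f_0^2}{f_n+\delta}.$$

By Step 3, the first integral on the right has upper limit at most $F_0(E)$. So does the last, by (10) with $g=f_0\mathbf 1_E/F_0(E)$. The left side thus has upper limit at most $\delta|E|$. Applying the Cauchy–Schwarz inequality and letting $\delta\to0$ gives $\int_E|f_n-f_0|\to0$. Such sets $E$ exhaust the mass of $f_0$, so $\int(f_0-f_n)_+\to0$. ∎

### 3.3 Proof of Theorem 1(ii)

Let the hyperplane have $F_0$-mass greater than $\omega>0$. Almost surely it contains at least $\omega n$ of the first $n$ observations for all large $n$.

*Step 1: The gain from a smaller bandwidth.* Let $\sigma\ge3s$ and $f\in\mathcal M(\sigma)$. Put $G(x)=\exp\{-\Delta(x)^2/(18s^2)\}$, where $\Delta$ is the distance to the hyperplane. Then $\int fG\le3s/\sigma$. The density $g=fG/\int fG$ is a mixture of normal densities with covariance at least $(9s^2/2)I$, so $(f+g)/2\in\mathcal M(2s)$. This density is at least $f/2$ everywhere, and at least $\sigma f/(6s)$ on the hyperplane. Consequently,

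$$L_n^*(\sigma)\le2^n(3s/\sigma)^{\omega n}L_n^*(2s).\tag{11}$$

*Step 2: The sample sizes.* Since (2) fails, there is $c_0\in(0,1]$ such that $H(r_N^d)\ge c_0N$ for infinitely many $N$. Take such an $N$ with $r_N>4$.

The probability measure $\nu(d\sigma)=\sigma^{-N-1}\mu(d\sigma)/M_{N+1}$ has mean $1/r_N$, so $\nu(0,2/r_N]\ge1/2$. The numbers $s=2^{-j}/r_N$, $j\ge0$, sum to less than $1/2$. One of them therefore satisfies $\nu(s,2s]\ge s$, and hence

$$\mu(s,2s]\ge s^{N+2}M_{N+1}.$$

Put $n=\lceil4H(s^{-d})/(c_0\omega)\rceil$. Then

$$\omega n\ge2(N+1),\qquad1/s\le H(s^{-d})\le n\le CH(s^{-d}).$$

As $N\to\infty$, this defines deterministic sequences $n\to\infty$ and $s\to0$.

*Step 3: The posterior bandwidth is small.* By (5), $Z_n\ge e^{-Cn}\mu(s,2s]L_n^*(2s)$. For $A\ge3$, (11) gives

$$\int_{\sigma>As}Z_n(\sigma)\,\mu(d\sigma)\le2^n(3/A)^{\omega n/2}(3s)^{N+1}M_{N+1}L_n^*(2s).$$

Thus $\Pi_n\{\sigma>As\}\le e^{Cn}(3/A)^{\omega n/2}$, with $C$ independent of $A$. Fix $A$ so large that this is at most $e^{-n}$.

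*Step 4: Accuracy requires too many atoms.* If $\sigma\le As$, then $n\le CH(\sigma^{-d})$. By (5), the conditional posterior of $P$ given such a $\sigma$ has density at most $\exp\{C_1H(\sigma^{-d})\}$ with respect to $\Lambda$, for some constant $C_1$.

Let $2\delta=\int_Bf_0$, take $c$ from (B), and choose $J\ge1$ with $cJ\ge C_1+1$. Let $\varepsilon$ be given by Lemma 4. Since $H(Jk)\ge JH(k)$, for large $N$ and all $\sigma\le As$,

$$\Pi_n\Big\{\int_B|f-f_0|\le\varepsilon\ \Big|\ \sigma\Big\}\le e^{(C_1-cJ)H(\sigma^{-d})}\le e^{-n/C}.$$

Together with Step 3, this proves the first assertion.

For the second, take $B$ compact with $F_s(B)=0<F_0(B)$. Then

$$\int_B|f-f_0|=\int_Bf-F_0(B)+2\int_B(f_0-f)_+.$$

Consistency would make this quantity tend to zero in posterior probability, contrary to the first assertion. ∎

### 3.4 Proofs of Proposition 1 and Theorem 2

We use three facts about $\mathrm{PY}(\alpha,\beta)$ (Pitman 1996). First, its stick-breaking proportions $V_j$ are independent $\mathrm{Beta}(1-\alpha,\beta+j\alpha)$ variables. Second, the ties among $\theta_1,\dots,\theta_n$ form a given partition with block sizes $n_1,\dots,n_K$ with probability

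$$\frac{\prod_{i=1}^{K-1}(\beta+i\alpha)}{(\beta+1)_{n-1}}\prod_{j=1}^K(1-\alpha)_{n_j-1},\tag{12}$$

where $(x)_n$ is the rising factorial. The distinct values $\theta_j^*$ are iid from $P_0$. Third, given $\theta_1,\dots,\theta_n$,

$$P=\sum_{j=1}^KW_j\delta_{\theta_j^*}+W_0P',\tag{13}$$

where $(W_1,\dots,W_K,W_0)\sim\mathrm{Dir}(n_1-\alpha,\dots,n_K-\alpha,\beta+K\alpha)$ and $P'\sim\mathrm{PY}(\alpha,\beta+K\alpha)$ are independent.

*Condition (A) for Pitman–Yor processes.* For later use we allow a probability vector $(q_0,q_1,\dots,q_k)$. Condition (A) is the case $q_0=0$. For $1\le j\le k$ put

$$I_j=(1-\eta)q_j+[\eta/(4k),\ \eta/(2k)].$$

Draw $k$ auxiliary variables from $P$. By (12), the probability that each cell receives exactly one of them is

$$k!\prod_jP_0(A_j)\prod_{i=1}^{k-1}\frac{\beta+i\alpha}{\beta+i}\ge e^{-CH(k)}.$$

Condition on these variables and use (13). On the box $\prod_jI_j$ we have $W_0\ge(1-\eta)q_0+\eta/2$ and $\prod_{j\ge1}W_j\le k^{-k}$. By Stirling's formula, the Dirichlet density there is at least

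$$e^{-Ck}k^{k\alpha}\,\Gamma(\beta+k)/\Gamma(\beta+k\alpha)\ge e^{-Ck}k^k.$$

The box has volume $(\eta/(4k))^k$. Hence, on an event of probability at least $e^{-CH(k)}$,

$$P\ge(1-\eta)\Big\{q_0P'+\sum_{j=1}^kq_j\delta_{\theta_j^*}\Big\},\qquad\theta_j^*\in A_j.\tag{14}$$

Given this event, $P'$ still has law $\mathrm{PY}(\alpha,\beta+k\alpha)$.

*Condition (B) for Pitman–Yor processes.* We have $R_k\le\prod_{j\le k}(1-V_j)$. For a positive integer $l$, the formula for beta moments gives

$$ER_k^l\le\prod_{j=1}^k\prod_{i=0}^{l-1}\Big(1-\frac{1-\alpha}{\beta+j\alpha+i+1}\Big)\le\prod_{j=1}^k\Big(1+\frac l{\beta+j\alpha+1}\Big)^{-(1-\alpha)}.\tag{15}$$

If $\alpha=0$, take $l=k$ and apply Markov's inequality. If $\alpha>0$, take $l=\lceil\zeta k\rceil$ and keep only the factors with $j\ge l$. This gives

$$\Lambda\{R_k>\delta\}\le\exp\{l\log(1/\delta)-cl\log(k/l)\},$$

with $c$ independent of $\zeta$. For $\zeta$ small and $k$ large, the bound is at most $e^{-\zeta k}$.

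*Normalized generalized gamma processes.* Such a process has density proportional to $e^{-\gamma T(P)}$ with respect to $\mathrm{PY}(\alpha,0)$, for some $\gamma\ge0$. Here $T(P)^{-\alpha}=\Gamma(1-\alpha)\lim_jjw_{(j)}^\alpha$, and the $w_{(j)}$ are the ranked weights. Likewise, $\mathrm{PY}(\alpha,\beta)$ has density proportional to $T^{-\beta}$ (Pitman 2003).

The first density is bounded, so (B) is inherited. On the event (14) with $\beta=0$, we have $T(P)=T(P')/W_0\le2T(P')/\eta$. The law of $T(P')$ is stochastically decreasing in $k$. Tilting therefore reduces the probability of the event by at most a constant factor, and (A) follows.

*The priors in part (iii).* For stick-breaking, require successively that the $j$th atom lie in $A_j$ and have weight in $I_j$. This confines $V_j$ to an interval of length at least $\eta/(4k)$ inside $[\eta/(4k),1-\eta/2]$. Each step has conditional probability at least $ck^{-C}$.

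For a normalized random measure, split off an independent component whose intensity is a small constant on $(0,1]\times D$. With probability at least $e^{-CH(k)}$, this component has exactly one jump in each $A_j$, with size in $I_j$. With a fixed positive probability, the remaining component has total mass at most $\eta/2$. The total mass is then at most $1$, so $P(A_j)\ge(1-\eta)q_j$.

For a neutral to the right process, split off a component with constant intensity on $(0,\log(2/\eta)]\times D$, and number the cells from left to right. Require one jump in each cell, of size $-\log(1-V_j)$, with $V_j$ constrained as in the stick-breaking case. Require also that the remaining component give mass at most $\eta$ to $(-\infty,\sup D]$. These events have probability at least $e^{-CH(k)}$ and imply $P(A_j)\ge e^{-\eta}(1-\eta)q_j$. This proves Proposition 1. ∎

*Proof of Theorem 2.* The stated conditions are equivalent to (2) for the cost functions in Proposition 1. Necessity follows from Theorem 1(ii). For sufficiency, by Section 3.2 it is enough to prove (7) for arbitrary data.

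By (6), for each $g\in\mathcal M(\sigma)$ there is a probability vector $q$ with $\mathbf 1_Dg\le e^\eta\sum_jq_j\psi_j$. Round the $q_j$ up to multiples of $\eta/k$ and renormalize. At the price of another factor $e^\eta$, this restricts $q$ to a set of at most $e^{Ck}$ vectors. The supremum in (7) can then be bounded by a sum, so it suffices to estimate, for a fixed $q$,

$$I(\beta)=E_{\mathrm{PY}(\alpha,\beta)}\prod_{i=1}^n\Big\{(1-t)\phi_\sigma(x_i-\theta_i)+t\sum_jq_j\psi_j(x_i)\Big\}.$$

Applying (14) to $(1-t,tq_1,\dots,tq_k)$ gives $Z_n(\sigma)\ge e^{-CH(k)}(1-\eta)^nI(\beta+k\alpha)$. Comparing (12) for the two strengths, partition by partition, gives

$$\frac{I(\beta)}{I(\beta+k\alpha)}\le\frac{(\beta+k+1)_{n-1}}{(\beta+1)_{n-1}}=\frac{(\beta+n)_k}{(\beta+1)_k}\le\frac{C^k(n+k)^k}{k!}\le e^{\eta n+Ck}.$$

Since $k\le C\sigma^{-d}$ and $\eta$ is arbitrary, (7) follows. ∎

### 3.5 Proof of Theorem 3

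Here $\underline\sigma_n\asymp n^{-1/a}$ and $\log M_n=(n/a)\log n+O(n)$. The additional points are $x_{m+1},\dots,x_n$. We use repeatedly that nonnegative random variables $Y_n$ with finite means satisfy $Y_n\le e^nEY_n$ eventually, almost surely.

**Lemma 5.** For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, almost surely, the following holds for all large $m$ and all $1\le K\le m$. Any $K$ balls of radius $c_\gamma K^{-1/d}$ contain at most $K+\gamma m$ of the points $X_1,\dots,X_m$.

*Proof.* If this fails, select one point from each occupied ball. More than $\gamma m$ other points lie within $2c_\gamma K^{-1/d}$ of a selected point. Condition on the selected points, and take a union bound over $K$ and the two index sets. The probability of failure is at most $m3^m\{\|g_0\|_\infty(4c_\gamma)^d\}^{\gamma m}$, which is summable when $c_\gamma$ is small. ∎

*Part (i), Step 1: The bandwidth does not collapse.* We show that, for some $C_0$,

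$$\Pi_n\{H(\sigma^{-d})\le C_0n\}\to1.\tag{16}$$

If $a>d$, or if $\alpha>0$ and $a=d$, this follows from Lemma 1. It remains to treat $\alpha=0$, $a\le d$ and $p<a/d$.

Put $s_n=(\log n/n)^{1/d}$ and $u=s_n/\sigma$. For a large constant $A$, the tail assumption gives $\mu(s_n,As_n]\ge e^{-Cn}$. Let $L'$ be the supremum of $\prod_{i>m}f(x_i)$ over $f\in\mathcal M(s_n)$. By (5), (3) and mixing with $\phi_1$,

$$Z_n\ge e^{-Cn}L_n^*(s_n)\ge e^{-Cn}L'.$$

For $u\ge1$, (3) also gives $\prod_{i>m}f_{\sigma,P}(x_i)\le u^{d(n-m)}L'$.

Let $K$ be the number of distinct values among $\theta_1,\dots,\theta_m$. By (12), its prior law satisfies $\Pr(K=k)\le2^m\beta^km!/\{(\beta)_mk!\}$, so $E[K!]\le e^{Cn}$. Integrating over the $X_i$ then shows that, almost surely for large $n$,

$$E_{\rm prior}\Big[K!\prod_{i\le m}\phi_{2\sigma}(X_i-\theta_i)\Big]\le e^{Cn}.$$

Now use the identity $\phi_\sigma(y)=2^d\phi_{2\sigma}(y)e^{-3|y|^2/(8\sigma^2)}$. For $u_0\ge1$ we obtain

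$$\Pi_n\{u_0\le u\le s_n/\underline\sigma_n\}\le e^{Cn+\sup\Phi},\qquad\Phi=d(n-m)\log u-\log K!-\frac3{8\sigma^2}\sum_{i\le m}|X_i-\theta_i|^2.$$

The supremum is over this range of $u$ and all $\theta_1,\dots,\theta_m$, and $C$ does not depend on $u_0$. Because $p<a/d$, we can choose $\gamma>0$ with $p(d/a-1)<(1-2\gamma)(1-p)$. There are three cases.

- Suppose $K\ge(1-2\gamma)m$. Since $\log u\le(1/a-1/d+o(1))\log n$, we have $\Phi\le-cn\log n$.
- Suppose $K>u^{d/2}n/\log n$. Then $\log K!\ge\frac12K\log n\ge\frac12nu^{1/2}$.
- Otherwise, Lemma 5 shows that at least $\gamma m$ of the distances $|X_i-\theta_i|$ exceed $c_\gamma K^{-1/d}$. The last term subtracted in $\Phi$ is then at least $cn(K\sigma^d)^{-2/d}\ge cnu$.

In the last two cases, $\Phi\le n(d\log u-cu^{1/2})$. For $u_0$ large, the posterior probability above therefore tends to zero. With Lemma 1, this proves (16).

*Part (i), Step 2: The affinity.* Apply (5) for $\sigma\le1$ and Lemma 3 for $\sigma>1$. They show that the posterior integral of $\prod_i\{1+\phi_1(x_i)/f(x_i)\}$ over the event in (16) is at most $e^{Cn}$. Since $\phi_1$ is bounded below on $D$, there is $\delta>0$ such that, with posterior probability tending to one, $f(X_i)\ge\delta$ for at least $m/2$ indices $i\le m$.

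By the Lebesgue density theorem, there are $\delta'>0$ and a set $S$ with $G_0(S)>5/6$ such that $\{g_0>\delta'\}$ fills at least three quarters of every ball with center in $S$ and radius at most $\delta'$. Eventually, at least $m/3$ of the indices above have $X_i\in S$.

Let $h=c'n^{-1/d}$, with $c'$ so small that $2h\le c_{1/6}m^{-1/d}$ and that $h\le\sigma$ on the event in (16). By Lemma 5, a maximal $2h$-separated subset of these points has at least $m/6$ elements. Jensen's inequality gives

$$f(x+y)\ge f(x)\exp\{\langle y,\nabla\log f(x)\rangle-|y|^2/(2\sigma^2)\}.$$

So $f\ge\delta/2$ on half of the ball of radius $h$ around each selected point. It follows that $fg_0\ge\delta\delta'/2$ on a quarter of each of these disjoint balls. Hence $\rho(f)\ge cmh^d$, which is bounded away from zero. All the almost sure events used concern the $X_i$ alone, so the conclusion holds for every choice of the additional points.

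If $a>d$, then (2) holds. Moreover, (8) holds with $f_0=(1-p)g_0$, because additional points only raise the histogram. The derivation of (10) in Section 3.2 did not use weak convergence of $\mathbb F_n$, so it applies. With $g=g_0$ it gives $\limsup_n\int g_0^2/(f_n+\delta)\le1/(1-p)$. By Hölder's inequality,

$$1\le\Big(\int\frac{g_0^2}{f_n+\delta}\Big)^{1/3}\Big(\int\sqrt{g_0(f_n+\delta)}\Big)^{2/3}.$$

Thus $\liminf_n\rho(f_n)\ge\sqrt{1-p}-\sqrt{\delta|D|}$ for every $\delta>0$. This completes part (i).

*Part (ii), Step 1: The bandwidth collapses.* Consider the partition in which the copies of $z$ form one block and every $X_i$ is a singleton. By (12), its probability is at least $e^{-Cn}$ if $\alpha>0$, and at least $e^{-Cn}n^{-m}$ if $\alpha=0$. For $\sigma\le1$, each singleton has marginal likelihood at least $c$, and the large block has marginal likelihood at least $c^n\sigma^{-d(n-m-1)}$. Also $\mu(0,n^{-1/a}]\ge e^{-Cn}$. Therefore

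$$\log Z_n\ge(\lambda+o(1))\,n\log n,\qquad\lambda=pd/a-(1-p)\mathbf 1\{\alpha=0\}.\tag{17}$$

The hypothesis $p>p^*$ says exactly that $\lambda>p$. Choose $b>1/d$ with $bdp<\lambda$. The contribution of $\{\sigma>n^{-b}\}$ to $Z_n$ has expectation at most $\|g_0\|_\infty^mn^{bd(n-m)}$. By (17), $\Pi_n\{\sigma\le n^{-b}\}\to1$.

*Part (ii), Step 2: The latent variables.* The statements in this step hold with posterior probability tending to one. The configurations with $\sum_i|x_i-\theta_i|^2>C\sigma^2n\log n$ contribute at most $M_{dn}n^{-Cn/2}$ to $Z_n$, which is negligible for large $C$. Hence

$$|x_i-\theta_i|\le n^{-b}\log n\qquad\text{for all but }O(n/\log n)\text{ indices }i.\tag{18}$$

Since $b>1/d$, Lemma 5 shows that $\theta_1,\dots,\theta_m$ take $m-o(n)$ distinct values.

Suppose now that $\alpha>0$, and let $0<\varepsilon<p$. We have $\int\phi_\sigma(z-\theta)^jP_0(d\theta)\le C\sigma^{-d(j-1)}$ for $j\ge1$. Consider the configurations in which $\sigma\le1$ and $\theta_{m+1},\dots,\theta_n$ take at least $\varepsilon n$ distinct values. Their expected contribution to $Z_n$ is at most

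$$e^{Cn}\int\sigma^{-d(n-m-\varepsilon n)}\mu(d\sigma)=\exp\{((p-\varepsilon)d/a+o(1))\,n\log n\}.$$

This is negligible by (17), so these variables take $o(n)$ distinct values.

*Part (ii), Step 3: The limits.* Let $\varphi$ be bounded and Lipschitz. By (13), given $\theta_1,\dots,\theta_n$, the variable $\int\varphi\,dP$ has variance $O(1/n)$ and mean

$$\frac{\sum_i\varphi(\theta_i)-\alpha\sum_j\varphi(\theta_j^*)+(\beta+K\alpha)\int\varphi\,dP_0}{n+\beta}.$$

By (18), $n^{-1}\sum_i\varphi(\theta_i)\to p\varphi(z)+(1-p)\int\varphi\,dG_0$. If $\alpha>0$, Step 2 also gives $K/n\to1-p$ and $n^{-1}\sum_j\varphi(\theta_j^*)\to(1-p)\int\varphi\,dG_0$. Since $\sigma\to0$, the stated weak limit follows.

Finally, let $k=\lceil n\log n\rceil$. Apply (15) with $l=1$ to $P'$ in (13). Because $K\le n$ and $k/n\to\infty$, we get $R_{n+k}(P)\to0$ in posterior probability. Let $E$ be the union of the balls of radius $\sigma\log n$ around the $n+k$ largest atoms of $P$. It carries $f$-mass tending to one, and its volume is $O(n^{1-bd}\log^{d+1}n)$, which tends to zero. Therefore

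$$\rho(f)\le G_0(E)^{1/2}+\Big(\int_{E^c}f\Big)^{1/2}\to0.\qquad∎$$
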